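# Incrementality Prediction without Known Propensities: Error Bounds for Archives of Small Targeted Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms often assign offers by campaign-specific rules whose probabilities are not recorded. Guarantees for pooling $K$ such experiments of size $N$ through doubly robust scores either assume unbiased scores or carry a first-stage error that does not shrink with $K$. We replace these scores with comparisons between similar customers in the same experiment.

For independent observations with bounded outcomes, overlap, and unconfoundedness, we bound the prediction error on tested offers for general bounded model classes. With $J$ customer segments of comparable size, the bound involves Gaussian complexities at sample size $KN\min\{1,N/J\}$ and the confounding left within segments. With known propensities, it removes the logarithmic factor from the bound of Huang, Ascarza, and Israeli (2025).

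Suppose further that covariate densities on $[0,1]^d$ are bounded above and below. If experiments are i.i.d., two customers per experiment suffice for consistency of a correctly specified class with vanishing complexity. If propensities and baselines have Hölder smoothness $\alpha$ and $\beta$, and a correctly specified class has entropy $O(r^{-p})$, the squared error is at most of order

$$(KN)^{-2/(2+p)}+(KN^2)^{-2/(2+p+d/(\alpha+\beta))}.$$

Here the covariate densities must be known if $\max\{\alpha,\beta\}>1$. A matching lower bound determines the minimax rate for Hölder effects of smoothness at least $\alpha+\beta$ and designs on a grid.

**Keywords:** Personalization, Heterogeneous Treatment Effect, Incidental Parameters, Gaussian Complexity, Minimax Rates

## 1 Introduction

A firm that personalizes promotions must predict how the effect of an offer varies with its design and with the customer who receives it. Huang, Ascarza, and Israeli (2025) call this relationship the *conditional incrementality function* (CIF). They learn it from $K$ past experiments with $N$ customers each. Every observation is converted into a doubly robust (DR) score, and the pooled scores are regressed on a model $f\circ\mathbf h$, with representation $\mathbf h\in\mathcal H$ and prediction map $f\in\mathcal F$. Their main guarantee, Theorem App-1, bounds the mean squared error of a correctly specified model, with probability $1-\delta$, by

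$$\frac{C_1}{(KN)^2}+\log(KN)\left[C_2\mathfrak G(\mathcal H)+C_3\overline{\mathfrak G}(\mathcal F)\right]+C_4\sqrt{\frac{\log(2/\delta)}{KN}},\tag{1}$$

where $\mathfrak G$ and $\overline{\mathfrak G}$ are population and worst-case Gaussian complexities.

The guarantee rests on unbiased scores, which are available when assignment probabilities are known. Many archives lack this information. For example, a retailer may favor lapsed buyers in one campaign and heavy buyers in the next, and record only who received each coupon. Each campaign then has its own propensity and its own baseline outcome function, both of which must be fitted from its own $N$ customers.

The bias of a DR score is a product of the two fitting errors. It can have the same sign in every campaign, so adding campaigns does not remove it. For functions of smoothness $\alpha$ and $\beta$ in $d$ covariates, rate-optimal fits give a squared product of order

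$$N^{-2\alpha/(2\alpha+d)-2\beta/(2\beta+d)},\tag{2}$$

however large $K$ is.

This research removes that floor. We divide each experiment into segments and pair the customers who share a segment. The segments may be so fine that most experiments contain no pair, because the archive as a whole still contains many. We then use the pairs to compare candidate CIFs.

Methodologically, we obtain three results.

1. We prove a bound in the complexities that appear in (1), without assuming known or consistently estimated propensities (Theorem 1). Its confounding term vanishes when propensities are known.
2. For regular covariate densities, we obtain consistency with $N=2$ and rates that decrease in both $K$ and $N$ (Corollaries 1 and 2).
3. We prove a lower bound (Theorem 2). It matches the upper bound for sufficiently smooth Hölder effects and grid designs (Corollary 3).

Managerially, the rates show what is lost by failing to record assignment probabilities. Above an explicit experiment size, the order of the error is unchanged. Below it, accuracy depends on the number of within-experiment pairs, of order $KN^2$, so it matters how a given number of customers is divided among experiments.

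Section 2 discusses earlier work. Section 3 presents the model, the estimator, and the guarantees. Section 4 concludes. Proofs are in the Web Appendix.

## 2 Related Literature

This paper builds on three lines of research.

First, it adds to the work on error bounds for general model classes. Bound (1) adapts Tripuraneni et al. (2020), and Watkins et al. (2023) obtain faster rates for multi-task representation learning. Rakhlin et al. (2017) show that estimators built on a cover can improve on least squares. Our removal of the logarithm uses that idea together with Sudakov's inequality. With estimated propensities, Nie and Wager (2021) treat kernel classes and Foster and Syrgkanis (2023) treat general classes. Their guarantees depend on second-order terms in the first-stage errors, as in (2). We allow general classes and obtain a confounding term that can vanish with $N$ fixed.

Second, it relates to higher-order estimation of treatment effects. Pairwise bias corrections come from Robins et al. (2008). Newey and Robins (2018) and Kennedy (2023) obtain products of approximation errors by undersmoothing, and Gao and Han (2020) retain only close matches. The closest results concern a single study. Kennedy et al. (2024) find the pointwise minimax rate for Hölder effects under conditions on the covariate law. Liu and Neykov (2026) study global risks, and Hou and Li (2026) examine the role of the covariate density. We claim no new rate for Hölder effects when $K=1$. To our knowledge, the higher-order bound for general classes and the joint dependence of the minimax rate on $K$ and $N$ are new.

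Third, experiment-specific propensities and baselines are incidental parameters in the sense of Neyman and Scott (1948), here of infinite dimension. Honoré and Kyriazidou (2000) remove scalar fixed effects from short panels by using rare near-coincidences of covariates. Our pairs serve a similar purpose.

We also borrow several techniques. Selection by pairwise tests follows Birgé (2006) and Baraud et al. (2017). The lower bound combines the correlated random perturbations of Robins et al. (2009) and Kennedy et al. (2024) with a decomposition into clusters of nearby observations, as in Shen et al. (2020).

## 3 Model

### 3.1 Problem Setup

Experiment $k$ tests an offer with design $\mathbf Z_k\in\mathcal Z$. For customer $i$, the firm records covariates $\mathbf X_{k,i}\in\mathcal X$, a treatment indicator $W_{k,i}$, and an outcome $Y_{k,i}$. Write $Q_k$ for the covariate law in experiment $k$, and $\pi_k(\mathbf x)$ for the probability of treatment given $\mathbf x$.

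**Assumption 1 (Archive)** *The designs are fixed and $N\ge2$. Observations are independent, and identically distributed within each experiment. Outcomes satisfy $|Y_{k,i}|\le1$. For some $\eta\in(0,1/2)$, all propensities lie in $[\eta,1-\eta]$. Finally,*

$$\mathbb E[Y_{k,i}\mid \mathbf X_{k,i}=\mathbf x,\,W_{k,i}=w]=\mu_k(\mathbf x)+w\,\tau(\mathbf Z_k,\mathbf x).$$

Under the identification conditions of Huang et al. (2025, Theorem 1), which include unconfoundedness, $\tau$ is the CIF. Note that $|\mu_k|\le1$ and $|\tau|\le2$. The propensity $\pi_k$ and the baseline $\mu_k$ may differ arbitrarily across experiments.

Let $P=K^{-1}\sum_k\delta_{\mathbf Z_k}\otimes Q_k$, and let $\|\cdot\|$ be the norm of $L_2(P)$. The prediction error on tested offers is

$$\operatorname{Error}(g)=\|g-\tau\|^2.$$

Section 3.4 treats untested offers.

The model class is $\mathcal T=\{f\circ\mathbf h:f\in\mathcal F,\ \mathbf h\in\mathcal H\}$. Each $f$ is $L$-Lipschitz in the Euclidean norm and bounded by 2. Taking $\mathbf h$ scalar and $f$ to be truncation shows that every class bounded by 2 has this form. We assume that all classes are pointwise separable, so that suprema are measurable.

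The empirical Gaussian complexity of a vector-valued class $\mathcal Q$ at points $u_1,\dots,u_m$ is

$$\mathbb E\sup_{\mathbf q\in\mathcal Q}\frac1m\sum_{i,j}\varepsilon_{ij}q_j(u_i),$$

with independent standard normal $\varepsilon_{ij}$. Its supremum over the points is $\overline{\mathfrak G}_m(\mathcal Q)$. Given a reference law $P_*$, let $\mathfrak G_m(\mathcal H)$ be its expectation for $\mathcal H$ over any $m$ independent points whose laws average to $P_*$. Put

$$\Gamma_m=L\,\mathfrak G_m(\mathcal H)+\overline{\mathfrak G}_m(\mathcal F),\qquad \overline\Gamma_m=L\,\overline{\mathfrak G}_m(\mathcal H)+\overline{\mathfrak G}_m(\mathcal F).$$

### 3.2 Two-stage Framework for Incrementality Prediction

#### 3.2.1 Stage 1: Pair Score Construction

**Assumption 2 (Segments)** *For some $J\ge1$ and $\kappa\ge1$, each experiment has a fixed partition of $\mathcal X$ into segments $A$ with $q_A=Q_k(A)\in[1/(\kappa J),\kappa/J]$.*

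Within each segment, we pair the first customer with the second, the third with the fourth, and so on. The pairing ignores treatments and outcomes. An unpaired customer is dropped.

The firm may supply pilot functions $\bar\pi_k$ with values in $[0,1]$ and $\bar\mu_k$ with values in $[-1,1]$. These are fixed or fitted on independent data, and need not be accurate. We set them to zero unless stated otherwise.

Label the members of a pair 1 and 2. For a candidate CIF $g$ and a direction $\varphi$, write

$$R_i=Y_i-\bar\mu_k(\mathbf X_i)-W_i\,g(\mathbf Z_k,\mathbf X_i),\qquad \varphi_i=\varphi(\mathbf Z_k,\mathbf X_i).$$

**Matched Score.** The first score requires no knowledge of $Q_k$:

$$S(g,\varphi)=\tfrac12(\varphi_1+\varphi_2)(W_1-W_2)(R_1-R_2).\tag{3}$$

**Projected Score.** The second score exploits higher smoothness. Let $Q_A$ be $Q_k$ conditioned on $A$. Choose a finite-rank orthogonal projection $\Pi$ in $L_2(Q_A)$ whose kernel satisfies $|p_A|\le\kappa$. The choice $\Pi=0$ is allowed. Define

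$$S(g,\varphi)=(W_1-\bar\pi_k(\mathbf X_1))\left[\varphi_1R_1-\Phi R_2\right],\tag{4}$$

where

$$\Phi=(\varphi_1+\varphi_2)\,p_A(\mathbf X_1,\mathbf X_2)-\int\varphi(\mathbf Z_k,\mathbf x)\,p_A(\mathbf X_1,\mathbf x)\,p_A(\mathbf x,\mathbf X_2)\,dQ_A(\mathbf x).$$

Unless $\Pi=0$, this score requires the covariate law of the eligible pool.

The sum $\varphi_1+\varphi_2$ in (3) and the integral in (4) make the confounding bias a product of two small terms, even when $\varphi$ is discontinuous. This is why the model class needs no smoothness.

#### 3.2.2 Stage 2: CIF Estimation

To compare two candidates, we evaluate the scores at their midpoint, in the direction of their difference. Given a finite library $\mathcal L$ of candidates, we select the one whose worst comparison is best:

$$T(g,g')=\sum_{\text{pairs}}S\!\left(\frac{g+g'}2,\;g-g'\right),\qquad \widehat\tau\in\arg\max_{g\in\mathcal L}\min_{g'\in\mathcal L}T(g,g').\tag{5}$$

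If $S(g,\varphi)$ were $\varphi$ times the residual of a DR score, (5) would be least squares over $\mathcal L$.

### 3.3 Theoretical Guarantees

#### 3.3.1 Prediction Error Bound

The expected number of pairs is of order

$$n_J=KN\min\{1,N/J\}.$$

To measure the confounding left in a segment, define $a$ and $b$ as follows.

| Score | $a$ | $b$ |
|---|---|---|
| Matched | $\pi_k(\mathbf X_1)-\pi_k(\mathbf X_2)$ | $(\mu_k-\bar\mu_k)(\mathbf X_1)-(\mu_k-\bar\mu_k)(\mathbf X_2)$ |
| Projected | $[(I-\Pi)(\pi_k-\bar\pi_k)](\mathbf X_1)$ | $[(I-\Pi)(\mu_k-\bar\mu_k)](\mathbf X_1)$ |

With $\mathbf X_1,\mathbf X_2$ drawn independently from $Q_A$, put

$$B_A^2=\mathbb E(ab)^2+\mathbb P(|a|>\eta/4),\qquad B^2=\frac1K\sum_Aq_AB_A^2.$$

Sums over $A$ run over the segments of all experiments.

**Theorem 1 (Prediction Error Bound)** *Let Assumptions 1 and 2 hold, use either score, and let $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$, with $C$ depending only on $\eta$ and $\kappa$.*

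*(a) For any fixed finite library of functions bounded by 2,*

$$\operatorname{Error}(\widehat\tau)\le C\left[\min_{g\in\mathcal L}\operatorname{Error}(g)+B^2+\frac{\log(|\mathcal L|/\delta)}{n_J}\right].$$

*(b) Let $1\le m\le n_J$ be an integer, and suppose the firm knows a law $P_*$ with $P\le\kappa P_*$. There is a library in $\mathcal T$, determined by $P_*$, $m$, and $\Gamma_m$, for which*

$$\operatorname{Error}(\widehat\tau)\le C\left[\inf_{g\in\mathcal T}\operatorname{Error}(g)+L\,\mathfrak G_m(\mathcal H)+\overline{\mathfrak G}_m(\mathcal F)+B^2+\frac{\log(2/\delta)}m\right].\tag{6}$$

*(c) If $N\ge3$, the library can instead be built from held-out covariates, with no reference law. Then (6) holds with $\overline{\mathfrak G}_m(\mathcal H)$ in place of $\mathfrak G_m(\mathcal H)$.*

Web Appendix A contains the proof.

To compare (6) with (1), suppose the propensities are known and $\tau\in\mathcal T$. Use the projected score with $\bar\pi_k=\pi_k$, $\Pi=0$, and $J=1$. Then $B=0$ and we may take $m=KN$. With $P_*=P$, the complexities can be computed under the archive's own sampling scheme, and

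$$\operatorname{Error}(\widehat\tau)\le C\left[L\,\mathfrak G(\mathcal H)+\overline{\mathfrak G}(\mathcal F)+\frac{\log(2/\delta)}{KN}\right].$$

The factor $\log(KN)$ has disappeared, and the confidence term is the square of the one in (1). The estimator differs from that of Huang et al. (2025), and we make no such claim for least squares over the whole class.

With fitted pilots, $\Pi=0$, and $J=1$, the term $ab$ is the usual product of first-stage errors. Finer segments can reduce this term, and they leave $n_J$ unchanged until $J$ exceeds $N$.

#### 3.3.2 Consistency and Rates

**Assumption 3 (Covariates)** *$\mathcal X=[0,1]^d$, and every $Q_k$ has a density with values in $[1/\kappa,\kappa]$.*

Under Assumption 3, we use $J$ equal cubes as segments. We take $P_*$ to be $P$ with each $Q_k$ replaced by the uniform law.

We call the experiments *i.i.d.* if their designs and observation laws are drawn independently from a common distribution, with $\tau$ fixed and the assumptions holding conditionally on these draws.

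**Corollary 1 (Consistency with Fixed Experiment Size)** *Suppose the experiments are i.i.d., Assumptions 1 and 3 hold, $\tau\in\mathcal T$, and $\overline\Gamma_m\to0$. Fix $N\ge2$. Use the matched score and the library of Theorem 1(b) with $m=\lfloor n_J\rfloor$. If $K\to\infty$, $J\to\infty$, and $J/K\to0$, then $\operatorname{Error}(\widehat\tau)\to0$ in probability.*

Corollary 1 asks only that propensities and baselines be measurable. Rates require more. The Hölder norm $\|\cdot\|_{C^t}$ is the maximum of the sup-norms of all derivatives of order at most $\lceil t\rceil-1$ and the Hölder seminorms, with exponent $t-\lceil t\rceil+1$, of those of top order.

**Assumption 4 (Smoothness)** *For some $\alpha,\beta>0$ and $\Lambda\ge1$, every experiment has $\|\pi_k\|_{C^\alpha}\le\Lambda$ and $\|\mu_k\|_{C^\beta}\le\Lambda$. If $\max\{\alpha,\beta\}>1$, the laws $Q_k$ are known.*

Write $s=\alpha+\beta$ and

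$$\mathcal R(K,p)=\max\left\{(KN)^{-2/(2+p)},\ (KN^2)^{-2/(2+p+d/s)}\right\}.$$

In the rest of this section, constants may depend on the fixed parameters but not on $K$ or $N$.

**Corollary 2 (Convergence Rate)** *Let Assumptions 1, 3, and 4 hold. Use the matched score if $\alpha,\beta\le1$. Otherwise use the projected score with polynomials of degree less than $\max\{\alpha,\beta\}$. Then $B^2\le CJ^{-2s/d}$.*

*Suppose also that, for each $r\in(0,1]$, the firm has a library of at most $\exp(C_*r^{-p})$ functions bounded by 2, one of which satisfies $\|g-\tau\|\le r$. Then suitable choices of $J$ and $r$ give*

$$\mathbb E\operatorname{Error}(\widehat\tau)\le C\,\mathcal R(K,p).$$

Taking $J$ of order $N$ already replaces (2) with the smaller quantity $N^{-2s/d}$, for every model class and even when $K=1$. Taking $J$ larger lets the confounding term fall with $K$.

For example, if $\tau\in\mathcal T$ and $\overline\Gamma_m=O(m^{-1/2})$, then $J\asymp(KN^2)^{d/(4s+d)}$ in (6) gives an error of order

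$$(KN)^{-1/2}+(KN^2)^{-2s/(4s+d)}.$$

Up to a logarithmic factor, this covers the norm-constrained networks in Corollary App-2 of Huang et al. (2025).

#### 3.3.3 Optimality

The first term of $\mathcal R(K,p)$ is the ordinary regression rate. It dominates exactly when $N\ge(KN)^{d/(s(2+p))}$. The next result shows that the second term reflects a real loss of information.

**Theorem 2 (Lower Bound)** *There are $c_0,C_0>0$, depending only on $d,\alpha,\beta,\eta$, with the following property. Let $0<h\le1$ and $0<r\le c_0h^s$. Suppose $\mathcal T$ contains $M\ge2$ functions $g_1,\dots,g_M$ such that*

$$|\partial_{\mathbf x}^jg_i|\le rh^{-|j|}\quad\text{for }0\le|j|\le\lceil\max\{\alpha,\beta\}\rceil,$$

*and suppose $\log M\ge C_0KN\min\{1,Nh^d\}\,r^2$. Then every estimator has*

$$\mathbb E\operatorname{Error}(\widehat\tau)\ge\tfrac1{16}\min_{i\ne i'}\|g_i-g_{i'}\|^2$$

*for some archive satisfying Assumptions 1, 3, and 4, with uniform covariates and $\tau\in\mathcal T$.*

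**Corollary 3 (Minimax Rate)** *Let the $K=k_0^{d_z}$ designs be the centers of the cubes of side $1/k_0$ that partition $[0,1]^{d_z}$. Let $\tau$ range over the unit ball of $C^\gamma([0,1]^{d_z+d})$, where $\gamma\ge\alpha+\beta$. Over archives satisfying Assumptions 1, 3, and 4,*

$$\inf_{\widehat\tau}\sup\mathbb E\operatorname{Error}(\widehat\tau)\asymp\min\left\{\mathcal R\!\left(K,\frac{d+d_z}\gamma\right),\ \mathcal R\!\left(1,\frac d\gamma\right)\right\},$$

*uniformly in $k_0\ge1$ and $N\ge2$.*

Both results are proved in Web Appendix B. The two entries of the minimum correspond to pooling the experiments and to analyzing them separately. The second has the exponents found by Kennedy et al. (2024).

Theorem 2 also shows that the hypothesis behind (1) cannot be restored by a better score. Fix $N$ and apply the theorem to the constant effects $0$ and $c_0h^s$, with $h$ a small multiple of $K^{-1/(2s+d)}$. The resulting lower bound has order $K^{-2s/(2s+d)}$. If some statistic of one experiment were unbiased for a constant effect, with uniformly bounded variance, its average would have error $O(1/K)$. Hence no such statistic exists in this model.

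The condition $N\ge2$ is also necessary. Web Appendix B.1 shows that, with $N=1$, two different constant effects can generate the same distribution of the data.

### 3.4 Generalization to New Data

For i.i.d. experiments, define the error on the offer and customer pool of a new experiment by

$$\operatorname{Error}_{\rm new}(g)=\mathbb E_{(\mathbf Z,Q)}\int(g-\tau)^2(\mathbf Z,\mathbf x)\,dQ(\mathbf x).$$

**Proposition 1 (Untested Offers)** *Suppose the experiments are i.i.d. and $\tau\in\mathcal T$. With probability at least $1-\delta$, every $g\in\mathcal T$ satisfies*

$$\operatorname{Error}_{\rm new}(g)\le C\left[\operatorname{Error}(g)+\overline\Gamma_K+\frac{\log(2/\delta)}K\right],$$

*where $C$ is universal. In particular, Corollary 1 also holds for $\operatorname{Error}_{\rm new}$.*

The proof appears in Web Appendix A.5.

The sample size $K$ here cannot be replaced by $KN$. Take $K=1$ and two equally likely offers whose effects are independent fair draws from $\{0,1\}$. The data say nothing about the untested offer. Every estimator therefore has $\operatorname{Error}_{\rm new}\ge1/8$ with probability at least $1/2$, although this four-element class has complexity $O(N^{-1/2})$. Huang et al. (2025) include an average over designs in their definition of error. The example shows that (1) should be read conditionally on the designs, as in our comparison above.

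## 4 Conclusion and Future Directions

An archive can reveal the CIF even when no experiment in it is large enough to reveal its own assignment rule. Pair scores give a Gaussian-complexity guarantee for this setting and sharpen the existing guarantee when propensities are known. For smooth effects, the cost of unknown propensities is governed by $KN^2$.

Several limitations remain. First, the library can be exponentially large, so (5) is a statistical benchmark, and we have not evaluated it empirically. Second, the rates for smoothness above one use known covariate laws. Third, Corollary 3 does not establish optimality for effects rougher than $\alpha+\beta$. Finally, our segment choices use the smoothness indices, and our independence assumption excludes designs chosen in response to earlier outcomes.

# Web Appendix

## Web Appendix A Proofs of the Upper Bounds

### Web Appendix A.1 Mean of a Pair Score

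Fix a segment $A$ of experiment $k$ and two independent observations drawn from it. We suppress $k$ and $\mathbf Z_k$, and write $\|\cdot\|_A$ for the norm of $L_2(Q_A)$.

**Lemma App-1** *For each score there are a random weight $\theta\in[\eta/2,1]$ and linear maps $\varphi\mapsto\varphi^\pm$ into functions of $(\mathbf X_1,\mathbf X_2)$ such that*

$$\tfrac12\|\varphi\|_A^2\le\mathbb E(\varphi^+)^2\le\|\varphi\|_A^2,\qquad \mathbb E(\varphi^-)^2\le\mathbb E(\varphi^+)^2,\qquad|\varphi^-|\le(1+\kappa)\sup|\varphi|.$$

*Moreover, with $\Delta=\tau-g$,*

$$\mathbb ES(g,\varphi)=\mathbb E\left[\varphi^+\left(\theta\Delta^++a\Delta^-+ab\right)\right].\tag{App-1}$$

*Proof.* We use $\mathbb E[R\mid\mathbf X,W]=\mu-\bar\mu+W\Delta$.

For the matched score, set

$$\varphi^\pm=(\varphi_1\pm\varphi_2)/2,\qquad\theta=\pi_1(1-\pi_2)+\pi_2(1-\pi_1),$$

where $\pi_i=\pi(\mathbf X_i)$. The weight is a convex combination of $\pi_2$ and $1-\pi_2$, so it lies in $[\eta,1]$. Conditionally on the covariates, $(W_1-W_2)(R_1-R_2)$ has mean

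$$ab+\pi_1(1-\pi_2)\Delta_1+\pi_2(1-\pi_1)\Delta_2=ab+\theta\Delta^++a\Delta^-.$$

This gives (App-1). The norm inequalities follow from

$$\mathbb E(\varphi^\pm)^2=\tfrac12\|\varphi\|_A^2\pm\tfrac12\left(\int\varphi\,dQ_A\right)^2.$$

For the projected score, set $\varphi^+=\varphi$, $\varphi^-=(I-\Pi)(\pi\varphi)$, and $\theta=\pi(1-\pi)$, all evaluated at $\mathbf X_1$. The inequalities hold because $I-\Pi$ is a contraction in $L_2(Q_A)$ and $|p_A|\le\kappa$.

Put $u=\pi-\bar\pi$ and $v=\mu-\bar\mu+\pi\Delta$. These are the conditional means of $W-\bar\pi$ and $R$, whose conditional covariance is $\pi(1-\pi)\Delta$. Independence of the two observations gives

$$\begin{aligned}\mathbb ES(g,\varphi)&=\int\varphi\left[\pi(1-\pi)\Delta+uv-u\,\Pi v-v\,\Pi u+(\Pi u)(\Pi v)\right]dQ_A\\&=\int\varphi\left[\pi(1-\pi)\Delta+(u-\Pi u)(v-\Pi v)\right]dQ_A.\end{aligned}$$

Since $u-\Pi u=a$ and $v-\Pi v=b+\Delta^-$, this is (App-1). ■

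### Web Appendix A.2 Number of Pairs

Let $N_A$ be the number of customers in segment $A$. Put $M_A=\lfloor N_A/2\rfloor$ and $\omega_A=Nq_A\min\{1,Nq_A\}$.

**Lemma App-2** *For any numbers $t_A\in[0,1]$,*

$$\mathbb Ee^{\sum_At_AM_A}\le e^{6\sum_At_A\omega_A},\qquad\mathbb Ee^{-\sum_At_AM_A}\le e^{-\sum_At_A\omega_A/72}.$$

*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, $\mathbb E\prod_AF_A(N_A)\le\prod_A\mathbb EF_A(N_A)$ for nonnegative functions that are all nondecreasing or all nonincreasing. Different experiments are independent, so it suffices to treat one segment. Write $t=t_A$ and $x=Nq_A$.

For the first inequality, if $x\ge1$, then

$$\mathbb Ee^{tM_A}\le\mathbb Ee^{tN_A}\le e^{x(e^t-1)}\le e^{2tx}.$$

If $x<1$, use $\mathbb P(N_A=j)\le x^j/j!$ and $e^{tj/2}-1\le te^{j/2}$ to obtain

$$\mathbb Ee^{tM_A}\le1+tx^2\sum_{j\ge2}\frac{e^{j/2}}{j!}\le e^{6tx^2}.$$

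For the second inequality, we use $1-e^{-y}\ge y/2$ on $[0,4/3]$. If $x\ge4$, the bound $M_A\ge(N_A-1)/2$ gives

$$\mathbb Ee^{-tM_A}\le e^{t/2-x(1-e^{-t/2})}\le e^{-tx/8}.$$

If $x<4$, consider two disjoint groups of $\lfloor N/2\rfloor\ge N/3$ customers. Both contain a member of $A$ with probability at least $(1-e^{-x/3})^2\ge x^2/36$. Hence $\mathbb Ee^{-tM_A}\le1-tx^2/72$. ■

### Web Appendix A.3 Libraries and Norm Comparison

The two lemmas in this subsection use standard arguments. If $V_1,\dots,V_m\in[0,16]$ are independent and their means sum to $v$, then $\mathbb Ee^{-V_i/16}\le e^{-\mathbb EV_i/32}$. Markov's inequality therefore gives

$$\mathbb P\left(\sum_iV_i\le v/4\right)\le e^{-v/64}.\tag{App-2}$$

**Lemma App-3** *There is a universal $C$ such that, whenever $r^2\ge C(\Gamma_m+1/m)$, the class $\mathcal T$ contains an $r$-cover of itself in $L_2(P_*)$ with at most $e^{mr^2}$ elements. With $\overline\Gamma_m$ in place of $\Gamma_m$, this holds under every probability law.*

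*Proof.* We use Sudakov's inequality (Wainwright 2019, Theorem 5.30): a Euclidean set $E$ contains a $t$-cover of itself of log-size at most $C(\mathbb E\sup_{x\in E}\langle\varepsilon,x\rangle/t)^2$, where $\varepsilon$ is standard normal.

We may assume $mr^2\ge256$. Suppose $\mathcal T$ has $\lfloor e^{mr^2/256}\rfloor+1$ elements at pairwise distances greater than $r$. Draw the $m$ points that define $\mathfrak G_m(\mathcal H)$. By (App-2) and a union bound, all their empirical distances exceed $r/2$ with probability at least $1-e^{-mr^2/128}>1/2$. With probability at least $1/2$, the empirical complexity of $\mathcal H$ is at most twice its mean. Fix a sample with both properties.

Cover $\mathcal H$ at empirical radius $r/(8L)$. At the representations produced by each center, cover $\mathcal F$ at radius $r/8$. The compositions form an $r/4$-cover of $\mathcal T$. By Sudakov's inequality, its log-size is at most $C'm\Gamma_m^2/r^2$.

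No two of the chosen elements share a ball, so $mr^2/256<C'm\Gamma_m^2/r^2$. This is impossible for large $C$. A maximal $r$-separated subset is therefore a cover of the required size. The last claim follows from $\Gamma_m\le\overline\Gamma_m$. ■

The next lemma extends the argument of Györfi et al. (2002, Theorem 11.2) to random measures.

**Lemma App-4** *Let $\nu_1,\dots,\nu_m$ be independent random probability measures on $\mathcal Z\times\mathcal X$. Let $\widehat\nu$ be their average and $\nu=\mathbb E\widehat\nu$. Suppose that, under every probability law, $\mathcal T$ contains an $r$-cover of log-size at most $H$. Fix $g^*\in\mathcal T$. With probability at least $1-\delta$, every $g\in\mathcal T$ satisfies*

$$\|g-g^*\|_\nu^2\le C\left[\|g-g^*\|_{\widehat\nu}^2+r^2+\frac{H+\log(2/\delta)}m\right],$$

*where $C$ is universal.*

*Proof.* Take independent copies $\nu_i'$, with average $\widehat\nu'$. Choose a cover under $(\widehat\nu+\widehat\nu')/2$. This measure is unchanged when $\nu_i$ and $\nu_i'$ are swapped. For $x,x'\in[0,1]$,

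$$\tfrac12\left(e^{(x'-2x)/3}+e^{(x-2x')/3}\right)\le e^{-(x+x')/6+(x-x')^2/8}\le1.$$

Apply this to $x=\|g-g^*\|_{\nu_i}^2/16$ and its copy, under independent random swaps. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every center satisfies

$$\|g-g^*\|_{\widehat\nu'}^2\le2\|g-g^*\|_{\widehat\nu}^2+48\,\frac{H+\log(2/\delta)}m.$$

Every member of $\mathcal T$ is within $\sqrt2\,r$ of its center under both averages. On this event, the claimed inequality therefore holds for all $g$ with $\widehat\nu'$ in place of $\nu$, for some universal constant $C'$.

Let $C=\max\{4C',100\}$, and suppose some $g$ violates the claim on the original sample. Then $m\|g-g^*\|_\nu^2\ge64$. By (App-2), $\|g-g^*\|_{\widehat\nu'}^2>\|g-g^*\|_\nu^2/4$ with conditional probability at least $1/2$. In that case the preceding event fails. A violation thus has probability at most $\delta$. ■

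### Web Appendix A.4 Proof for Theorem 1

*Part (a).* Constants in this proof depend only on $\eta$ and $\kappa$. Let $g_0$ minimize the error over $\mathcal L$, and fix $g\in\mathcal L$. Put

$$\varphi=g_0-g,\qquad\zeta=\tau-g_0,\qquad S=S\big((g_0+g)/2,\varphi\big).$$

Then $\Delta=\varphi/2+\zeta$ in Lemma App-1. The quantities $R_i$, $\varphi$, $\zeta$, $a$, and $b$ are bounded by constants.

Consider a pair in segment $A$. We bound the terms of (App-1) in turn.

- The term $\mathbb E[\theta(\varphi^+)^2]/2$ is at least $(\eta/4)\mathbb E(\varphi^+)^2$.
- On $\{|a|\le\eta/4\}$, the term $a\varphi^+\varphi^-/2$ contributes at least $-(\eta/8)\mathbb E(\varphi^+)^2$. On the complement, it contributes at least $-C\|\varphi\|_AB_A$.
- The terms containing $\zeta$ or $ab$ contribute at least $-C\|\varphi\|_A(\|\zeta\|_A+B_A)$.

The last two items use the Cauchy–Schwarz inequality. Adding the three gives

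$$\mathbb ES\ge\frac\eta{16}\|\varphi\|_A^2-C\|\varphi\|_A(\|\zeta\|_A+B_A).$$

Also, by (3) and (4), $|S|\le C(|\varphi_1|+|\varphi_2|+\|\varphi\|_A)$. Hence there is a constant $C_1$ with

$$\mathbb ES\ge\frac\eta{32}\|\varphi\|_A^2-C_1(\|\zeta\|_A^2+B_A^2),\qquad\mathbb ES^2\le C_1\|\varphi\|_A^2,\qquad|S|\le C_1.$$

Choose a constant $0<\lambda\le\eta/(64C_1)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{-\lambda S}\le e^{-x_A+y_A}$, where

$$x_A=\frac{\lambda\eta}{64}\|\varphi\|_A^2,\qquad y_A=\lambda C_1(\|\zeta\|_A^2+B_A^2).$$

Decreasing $\lambda$ if necessary, we have $x_A,y_A\le1/2$.

Conditionally on the segment labels of all customers, the pairs are independent, and each consists of two independent draws from its segment. The Cauchy–Schwarz inequality and Lemma App-2 now give

$$\mathbb Ee^{-\lambda T(g_0,g)}\le\mathbb Ee^{\sum_AM_A(y_A-x_A)}\le\exp\left(-\frac1{72}\sum_A\omega_Ax_A+6\sum_A\omega_Ay_A\right).$$

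By Assumption 2, $\omega_A$ is within a factor $\kappa$ of $q_An_J/K$. Therefore

$$\mathbb Ee^{-\lambda T(g_0,g)}\le\exp\left(-cn_J\|g_0-g\|^2+Cn_J(\|\zeta\|^2+B^2)\right).$$

Set $U=Cn_J(\|\zeta\|^2+B^2)+\log(|\mathcal L|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\lambda T(g_0,g)\ge cn_J\|g_0-g\|^2-U\quad\text{for all }g\in\mathcal L.\tag{App-3}$$

On this event, definition (5) implies

$$\lambda T(\widehat\tau,g_0)\ge\min_g\lambda T(\widehat\tau,g)\ge\min_g\lambda T(g_0,g)\ge-U.$$

Both scores are linear in $\varphi$, so $T$ is antisymmetric and $\lambda T(g_0,\widehat\tau)\le U$. Together with (App-3), this gives $cn_J\|g_0-\widehat\tau\|^2\le2U$. The triangle inequality proves (a).

*Part (b).* Use the cover from Lemma App-3 with $r^2=C(\Gamma_m+1/m)$. Since $P\le\kappa P_*$,

$$\min_{g\in\mathcal L}\operatorname{Error}(g)\le2\inf_{g\in\mathcal T}\operatorname{Error}(g)+2\kappa r^2.$$

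Also $\log|\mathcal L|/n_J\le r^2$. Part (a) gives (6).

*Part (c).* Hold out $\lfloor N/3\rfloor$ customers from each experiment. This gives at least $KN/5\ge m/5$ independent points whose laws average to $P$. Let $\mathcal L$ be the cover from Lemma App-3 under their empirical law, with $r^2=C(\overline\Gamma_m+1/m)$.

Fix $g^*\in\mathcal T$ whose error is within $1/m$ of the infimum. Apply Lemma App-4 to the point masses at the held-out points, with $H=mr^2$. With probability at least $1-\delta/2$, some library member has squared distance at most $C[r^2+\log(2/\delta)/m]$ from $g^*$.

Each experiment retains at least $\max\{2,2N/3\}$ customers, so $n_J$ falls by at most a constant factor. Conditionally on the held-out data, apply part (a) at level $\delta/2$. ■

### Web Appendix A.5 Proofs for Corollaries 1 and 2 and Proposition 1

*Proof for Corollary 1.* For the matched score, $|b|\le4$, so $B_A^2\le16(1+\eta^{-2})\mathbb Ea^2$. Within experiment $k$, the $q_A$-weighted sum of $\mathbb Ea^2$ equals

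$$2\inf_u\int(\pi_k-u)^2\,dQ_k,$$

where $u$ ranges over functions that are constant on each cube. This quantity is bounded. It tends to zero as the cubes shrink, because continuous functions are dense in $L_2(Q_k)$.

The experiments are identically distributed, so dominated convergence gives $\mathbb EB^2\to0$. Since $n_J\to\infty$, the result follows from (6), applied conditionally on the experiments' designs and laws. ■

*Proof for Corollary 2.* For the matched score with $\alpha,\beta\le1$, the Hölder conditions give

$$|a|\le CJ^{-\alpha/d},\qquad|b|\le CJ^{-\beta/d}.\tag{App-4}$$

For the projected score, rescale a segment to the unit cube. The density of $Q_A$ is then at least $\kappa^{-2}$, so the Gram matrix of the monomials has eigenvalues bounded below by a positive constant. Thus $|p_A|$ is bounded by a constant, and we enlarge $\kappa$ accordingly. For any function $u$ and any polynomial $v$ in the range of $\Pi$,

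$$\sup_A|(I-\Pi)u|\le(1+\kappa)\sup_A|u-v|.$$

Taking $v$ to be a Taylor polynomial gives (App-4) again.

Once $J$ exceeds a constant, $|a|\le\eta/4$, and so $B^2\le CJ^{-2s/d}$. For smaller $J$, the same bound holds after enlarging $C$.

Given $r\in(0,1]$, take $J=\lceil r^{-1/s}\rceil^d$ and write

$$n(r)=KN\min\{1,Nr^{d/s}\}.$$

Then $B^2\le Cr^2$ and $n_J\ge2^{-d}n(r)$. If the library contains a function within $r$ of $\tau$, integrating the tail bound in Theorem 1(a) gives

$$\mathbb E\operatorname{Error}(\widehat\tau)\le C\left[r^2+\frac{1+\log|\mathcal L|}{n(r)}\right].\tag{App-5}$$

The choice $r^2=\mathcal R(K,p)$ satisfies $n(r)r^2\ge r^{-p}$, which proves the claim. ■

*Proof for Proposition 1.* Apply Lemma App-4 with $m=K$, $\nu_k=\delta_{\mathbf Z_k}\otimes Q_k$, and $g^*=\tau$. By Lemma App-3, we may take $r^2=C(\overline\Gamma_K+1/K)$ and $H=Kr^2$. ■

## Web Appendix B Proofs of the Lower Bounds

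We use the following elementary fact. If $h\le1$ and $|\partial^ju|\le\epsilon h^{t-|j|}$ for $|j|\le\lceil t\rceil$, then $\|u\|_{C^t}\le C\epsilon$. To check the seminorm, use the mean value theorem for points closer than $h$, and the sup-norm bound for the others.

### Web Appendix B.1 Proof for Theorem 2

For each $g\in\{g_1,\dots,g_M\}$, we construct a mixture $\mathbb P_g$ of admissible archives with $\tau=g$. The same construction with $g=0$ gives a reference law $\mathbb P_0$. We show that

$$\operatorname{KL}(\mathbb P_g,\mathbb P_0)\le CKN\min\{1,Nh^d\}\,r^2.\tag{App-6}$$

Covariates are uniform and outcomes take the values $\pm1$.

If $72eN(4h)^d>1/2$, take $\pi_k=1/2$ and $\mu_k=0$. Each observation contributes at most $r^2$ to the divergence, so (App-6) holds. Steps 1 to 3 treat the case $72eN(4h)^d\le1/2$.

*Step 1: Random propensities and baselines.* Choose a smooth $\psi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\psi(\mathbf x-j)^2=1$. Such a function is obtained by normalizing a bump that is positive on $[-1/2,1/2]^d$.

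Independently for each experiment, draw independent fair signs $\xi_j$ and put

$$\xi(\mathbf x)=\sum_j\xi_j\,\psi(\mathbf x/h-j).$$

Then $\mathbb E\xi(\mathbf x)=0$, $\mathbb E\xi(\mathbf x)^2=1$, and $|\xi|\le2^{d/2}$. Derivatives of $\xi$ of order $l$ are bounded by $C_lh^{-l}$.

Let $\rho=\sqrt{c_0}\,h^{\min\{\alpha,\beta\}}$, and note that

$$r/\rho\le\sqrt{c_0}\,h^{\max\{\alpha,\beta\}}\le\rho.$$

Writing $g$ for $g(\mathbf Z_k,\cdot)$, define

$$F=\rho\,\xi,\qquad F'=-\frac{g\,\xi}{2\rho}.$$

Set $(u,v)=(F,F')$ if $\alpha\le\beta$, and $(u,v)=(F',F)$ otherwise. Take

$$\pi_k=(1+u)/2,\qquad\mu_k=v-g/2.$$

The product rule and the fact above bound $\|u\|_{C^\alpha}$, $\|v\|_{C^\beta}$, and $\|g\|_{C^\beta}$ by $C\sqrt{c_0}$. For small $c_0$, every realization is therefore admissible, and $2^{d/2}\rho\le1/2$.

Code the treatment as $w=2W-1$. Given $\mathbf x$ and the signs, the density of $(w,y)$ relative to the uniform law on $\{\pm1\}^2$ is

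$$(1+wu)\,(1+yv+wyg/2).\tag{App-7}$$

Since $\mathbb Eu=\mathbb Ev=0$ and $\mathbb E[uv]=-g/2$, its average over the signs equals 1 for every $g$. A single observation thus carries no information about $g$. Taking $h=1$ and the constant effects $0$ and $c_0$ proves the statement about $N=1$ in Section 3.3.3. This step did not use the restriction on $Nh^d$.

*Step 2: A cluster of nearby customers.* Condition on the covariates of one experiment. Join two customers when their sup-norm distance is less than $2h$. Different connected components depend on disjoint sets of signs, so both mixtures factor over components. Components of size one contribute no divergence.

For a component of size $l\ge2$, let $D_g$ be the average over the signs of the product of (App-7). Expand the product into $6^l$ monomials. Apart from the signs $w$ and $y$, each nontrivial factor is a value of $F$, $F'$, or $g/2$, and has absolute value at most 1. The monomials that contain neither $F'$ nor $g/2$ average to $D_0$ in total. Every other monomial falls into one of three cases.

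- It contains a factor $g/2$. Its absolute value is then at most $r$.
- It consists of a single factor $F'$. Its mean is then zero.
- It contains $F'$ and another factor $F$ or $F'$. Its absolute value is then at most $2^d(r/\rho)\rho=2^dr$.

Hence $|D_g-D_0|\le2^d6^lr$. Also $D_0\ge2^{-l}$, because $|F|\le1/2$. The Kullback–Leibler divergence is at most the chi-squared divergence, so this component contributes at most $4^d72^lr^2$.

*Step 3: Counting clusters.* A component of size $l$ contains one of $l^{l-2}$ labeled spanning trees. Integrating out the leaves one at a time shows that a given tree is present with probability at most $(4h)^{d(l-1)}$. The expected number of such components in one experiment is therefore at most

$$\binom Nl l^{l-2}(4h)^{d(l-1)}\le(eN)^l(4h)^{d(l-1)}.$$

Summing over sizes and experiments,

$$\operatorname{KL}(\mathbb P_g,\mathbb P_0)\le4^dKr^2\sum_{l\ge2}(72eN)^l(4h)^{d(l-1)}\le CKN^2h^dr^2.$$

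This proves (App-6).

*Step 4: Testing.* Draw an index uniformly from $\{1,\dots,M\}$, and draw the data from the corresponding mixture. The mutual information $I$ between index and data is at most the right side of (App-6). For large $C_0$, we have $I<(\log M)/6$.

Fano's inequality states that a decoder with success probability $q$ satisfies $I\ge\operatorname{kl}(q,1/M)$, where $\operatorname{kl}$ is the binary divergence. We also have $\operatorname{kl}(3/4,1/M)\ge(\log M)/6$ for all $M\ge2$. For $M=2$ this is a direct computation, and for $M\ge3$ it follows from $\operatorname{kl}(3/4,1/M)\ge\frac34\log M-0.57$. Every decoder therefore errs with probability at least $1/4$.

Decode by choosing the $g_i$ nearest to $\widehat\tau$. On an error, $\|\widehat\tau-\tau\|$ is at least half the minimum separation. The claimed bound thus holds on average over the constructed archives, and hence for one of them. ■

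### Web Appendix B.2 Proof for Corollary 3

Put $H(r)=r^{-d/\gamma}\min\{K,r^{-d_z/\gamma}\}$. Let $r_*\in(0,1)$ be the unique solution of $n(r)r^2=H(r)$. Solving separately for the two entries of the minimum shows that $r_*^2$ is the rate stated in the corollary.

*Upper bound.* The unit ball of $C^\gamma([0,1]^l)$ has a sup-norm $r$-cover of log-size at most $Cr^{-l/\gamma}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Apply this either jointly in $(\mathbf z,\mathbf x)$ or separately at each of the $K$ designs. We obtain a library of log-size at most $CH(r_*)$ that contains a function within $r_*$ of $\tau$. By (App-5), the expected error is at most $Cr_*^2$.

*Lower bound.* We first choose a large constant $C_2$ and then a small constant $\epsilon$. Put $r=\epsilon r_*$ and $h=(r/c_0)^{1/s}\le1$. Let $\ell\le1$ be the reciprocal of an integer, with

$$C_2r^{1/\gamma}\le\ell\le2C_2r^{1/\gamma}.$$

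Divide the covariate space into cubes of side $\ell$. Divide the design space into cubes of side $1/k_0$ if $k_0\le4/\ell$, and of side $\ell$ otherwise. Their products form $D\ge cH(r_*)$ boxes, where $c$ does not depend on $\epsilon$.

In each box, place a rescaled copy of one fixed smooth bump. The bump takes values in $[0,1]$, is supported in the interior, and equals 1 on the middle half in each coordinate. In both cases, at least a fraction $4^{-d_z}$ of the average number of designs per design cube lies in that middle part. Each bump therefore has squared $L_2(P)$ norm at least $4^{-d_z}2^{-d}/D$.

By the Varshamov–Gilbert lemma (Massart 2007, Lemma 4.7), there are $M\ge e^{D/8}$ binary vectors of length $D$ with pairwise Hamming distances at least $D/4$. For each vector, let $g_i$ be $r$ times the sum of the selected bumps. These functions have pairwise squared distances at least $c'r^2$.

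All boxes have sides at least $\ell/4$. For large $C_2$, the functions therefore lie in the unit ball of $C^\gamma$. Since $\gamma\ge s$, we have $\ell\ge C_2c_0^{1/s}h$, so for large $C_2$ they also satisfy the derivative bounds of Theorem 2. Finally, for small $\epsilon$,

$$C_0KN\min\{1,Nh^d\}\,r^2\le C\epsilon^2n(r_*)r_*^2=C\epsilon^2H(r_*)\le D/8\le\log M.$$

Theorem 2 gives a lower bound of order $r_*^2$. ■
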